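\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\per}{per}

\title{A duration threshold for exact \\ epidemic changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epidemic changepoint detectors look for segments, of at most $l$ points, in which a series of length $n$ departs from its background level. When this level is unknown, or is shifted by nuisance changes, it couples distant parts of the series, and the usual dynamic programme no longer minimises the penalised cost. Standard detectors substitute plug-in, online or locally optimised estimates.

We show that, for changes in mean under squared error, the difficulty of exact minimisation has a threshold in the duration $l$. If $l=o(\log^{1/3}n)$, a divide-and-conquer algorithm finds the global minimum for every series in $n^{1+o(1)}$ operations. If $l\ge\log^{200}n$, it uses $n^{O(\log l)}$ operations, and under the exponential time hypothesis this exponent is optimal up to a constant factor. The first result rests on an almost linear bound for parametric shortest paths in layered graphs of small width. Noise removes the threshold: for any mean sequence and any $l$, the expected running time is polynomial. The two-level model with nuisance segments has the same threshold if signals cannot cross nuisance boundaries. If they can, it is NP-hard already for $l=2$.
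\end{abstract}

\section{Introduction}

An epidemic change is a temporary departure of a time series from its usual level. Tests for a single such change go back to \citet{Levin}, and the model is now applied to copy number variation, protein binding along DNA and planetary transits. Multiple changes are commonly located by minimising a penalised cost. For ordinary changepoints, and for epidemic changes over a known background, dynamic programming returns the exact minimiser \citep{Jackson,Killick,Fisch}.

An unknown background is harder, because one parameter is shared by all the gaps between the segments. \citet{Fisch} replace it by a robust estimate. \citet{Zhao} apply gradient descent to the profile cost. \citet{JM} update it online, and use this as the inner loop of a two-level detector. In their model, long nuisance segments shift the background, and signals are recognised only by lasting at most $l$ points. None of these methods is guaranteed to return the minimiser. One can be exact by carrying the cost as a function of the shared parameter, as in functional pruning \citep{Maidstone} and in \citet{Grantham}, but the running time then depends on how complicated that function becomes.

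We ask when the exact minimiser can be computed quickly. The answer turns out to depend on the same duration $l$ that separates signal from nuisance. As $l$ rises through the powers of $\log n$, the worst-case cost passes from almost linear to superpolynomial.

The closest mathematical work concerns parametric shortest paths. In a graph with $n$ layers of $w$ vertices and edge weights affine in a parameter, the halving argument of \citet{Gusfield} bounds the number of pieces of the distance by $n^{O(\log w)}$. Superpolynomial examples were found by \citet{Carstensen} and \citet{MS}. \citet{GR} made them planar, and noted that they need only treewidth $\omega(\log n)$. We prove that the exponent tends to $1$ for every fixed $w$; we know of no earlier bound for general layered graphs whose exponent is independent of $w$. In the other direction, we adapt the known examples to encode a satisfiability problem, and realise them inside a single scalar series.

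Section~\ref{sec:bg} fixes notation. Section~\ref{sec:one} gives the algorithm and analyses it for short signals, long signals and noisy data. Section~\ref{sec:two} treats nuisance changes. The longer proofs are in the appendices.

\section{Background}\label{sec:bg}

Let $x_{1:n}$ be real data, $\beta>0$ a penalty and $1\le l\le n$. A \emph{segmentation} $\mathcal S$ is a set of disjoint, possibly adjacent intervals of at most $l$ points. The remaining points form its background $\mathcal B$. With $C(x_I)=\min_\mu\sum_{t\in I}(x_t-\mu)^2$, its cost at background level $\theta$ is
\begin{equation}
F(\mathcal S;\theta)=\sum_{t\in\mathcal B}(x_t-\theta)^2+\sum_{I\in\mathcal S}\{C(x_I)+\beta\}.
\end{equation}
This is the epidemic cost of \citet{JM} for a Gaussian mean. Taking $l=n$ removes the length constraint. The \emph{profile} is $F(\theta)=\min_{\mathcal S}F(\mathcal S;\theta)$, and exact detection means finding a pair $(\mathcal S,\theta)$ of least cost.

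Write $F_{a,b}$ for the profile of $x_{a+1:b}$, with $F_{a,a}=0$. At any one $\theta$, optimal partitioning (OP) evaluates it by
\begin{equation}\label{eq:op}
F_{a,b}=\min\Big\{F_{a,b-1}+(x_b-\theta)^2,\ \min_{\max(a,b-l)\le c<b}F_{a,c}+C(x_{c+1:b})+\beta\Big\}.
\end{equation}

By a quadratic we mean a polynomial of degree at most two. A scalar or matrix function of $\theta$ is \emph{piecewise quadratic} if finitely many breakpoints cut its domain into open intervals, called pieces, on which every entry is a quadratic or identically $\infty$. Continuity is not required. We write $|M|$ for the least number of pieces of $M$. Logarithms are to base 2.

Upper bounds count arithmetic operations, square roots and comparisons. For rational data, our algorithm meets only rationals and quadratic irrationals of polynomial length, so each operation takes polynomial time. Lower bounds on time assume the exponential time hypothesis (ETH). By \citet{IPZ}, it implies that for some $s>0$ no algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{sM})$.

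\section{Exact detection with unknown background level}\label{sec:one}

Algorithm~\ref{alg} computes the whole profile. A segment has at most $l-1$ interior boundaries, so for any set $W$ of $l$ consecutive integers in $[a,b]$,
\begin{equation}\label{eq:split}
F_{a,b}=\min_{c\in W}\,(F_{a,c}+F_{c,b}).
\end{equation}
Put $W_i=\{il,\dots,il+l-1\}\cap[0,n]$. The procedure $\textsc{Table}(i,j)$ returns $F_{a,b}$ for all $a\in W_i$ and $b\in W_j$, each as a sorted list of pieces.

\begin{algorithm}
\caption{Exact detection with unknown background level}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_{1:n},\beta,l$
\STATE Define $\textsc{Table}(i,j)$:
\STATE \quad if $j=i+1$, run \eqref{eq:op} on functions of $\theta$, starting from each $a\in W_i$
\STATE \quad otherwise set $p=\lfloor(i+j)/2\rfloor$, and combine $\textsc{Table}(i,p)$ and $\textsc{Table}(p,j)$ by \eqref{eq:split} with $W=W_p$
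\STATE Read $F=F_{0,n}$ from $\textsc{Table}(0,\lfloor n/l\rfloor)$, and scan its pieces for a minimiser $\hat\theta$
\STATE Output: $\hat\theta$, and the segmentation found by OP at $\hat\theta$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:cost}
Algorithm~\ref{alg} is exact. If the profile of every subseries of length $r\ge1$ has at most $\Lambda r$ pieces, it uses $O(\Lambda l^5n\log n)$ operations. The same implication holds for expected values.
\end{prop}
\begin{proof}
Exactness follows from \eqref{eq:op} and \eqref{eq:split}. A call $\textsc{Table}(i,j)$ evaluates these formulas $O(l^2)$ times. Each evaluation reads $O(l)$ functions with $O(\Lambda(j-i)l)$ pieces each. Between consecutive breakpoints it finds the minimum of at most $l+1$ quadratics, in $O(l^2)$ operations, and then it merges equal neighbouring pieces. The sum of $(j-i)l$ over all calls is $O(n\log n)$.
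\end{proof}

It remains to count the pieces.

\subsection{Short signals}

\begin{theorem}\label{thm:short}
For every series of length $n\ge2$ and every penalty, both $|F|$ and the number of operations of Algorithm~\ref{alg} are at most
\[
\min\Big\{n\,2^{O(\sqrt{l^3\log n})},\ n^{\log l+O(1)}\Big\},
\]
with absolute implied constants. In particular, they are at most $n^{1+o(1)}$ when $l=o(\log^{1/3}n)$.
\end{theorem}

This follows from a general result on the min-plus product $(A\otimes B)(i,j)=\min_k\{A(i,k)+B(k,j)\}$. A product of $n$ such matrices gives the distances across a layered graph, with one factor for each layer of edges.

\begin{theorem}\label{thm:width}
Let $M_1,\dots,M_n$ be piecewise quadratic $w\times w$ matrices, with $w\le\sqrt{\log n}$. Then
\[
|M_1\otimes\dots\otimes M_n|\le2^{O(\sqrt{w^3\log n})}\sum_{t=1}^n|M_t|.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:short}. Optimal assignments between successive layers divide the graph into $w$ lanes. Where the lanes are themselves shortest paths, no route needs to return to a lane that it has left, and such routes generate few pieces. Where the lanes fail to be optimal often enough, some vertex can be deleted. This reduces the width by one and permits an induction. The deleted vertices move with $\theta$, so we must also show that they move rarely.

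\subsection{Long signals}

\begin{theorem}\label{thm:long}
There is $c>0$ such that the following hold for all large $n$ and $\log^{200}n\le l\le n$.
\begin{enumerate}
\item For some series of length $n$ and some penalty, the profile has at least $n^{c\log l}$ global minimisers, all isolated.
\item From any 3-CNF formula with at most $c\log n\log l$ clauses, one can compute in time $n^{O(1)}$ integers $x_{1:n}$, $\beta$ and $F^*$, of $O(\log^2n)$ bits each, such that $\min_\theta F(\theta)\le F^*$ if and only if the formula is satisfiable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:long}. The digits of $\theta$ represent a truth assignment, and the positions of the changepoints read and check these digits. The particular penalty is immaterial, since multiplying the data by $a$ and the penalty by $a^2$ preserves the optimal segmentations.

\begin{cor}\label{cor:eth}
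Assume ETH. There is $c'>0$ with the following property. Let $l(n)$ be computable in time $n^{O(1)}$, with $\log^{200}n\le l(n)\le n$ and $l(2n)\le l(n)^2$ for large $n$. Then no algorithm performs exact detection with $l=l(n)$ in time $O(n^{c'\log l})$, even on integers of $O(\log^2n)$ bits. In particular, without a length constraint the problem can be solved in time $n^{O(\log n)}$ but not $n^{o(\log n)}$.
\end{cor}
\begin{proof}
Given a formula with $M$ clauses, $M$ large, take the least power of two $n$ with $c\log n\log l(n)\ge M$. Then $\log n\log l(n)\le4M/c$. The reduction takes time $n^{O(1)}=2^{o(M)}$, and the algorithm takes time $O(2^{4c'M/c})$. This contradicts ETH if $c'<cs/4$.
\end{proof}

\subsection{Noisy data}

The series in Theorem~\ref{thm:long} are finely tuned. The next result shows that noise destroys such tuning. It makes no assumption on the means, or on the fraction of background points.

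\begin{theorem}\label{thm:noise}
Let $x_1,\dots,x_n$ be independent, with unimodal densities bounded by $\bar f$. For every $l$ and $\beta$,
\[
\mathbb E|F|\le1+2n\sqrt l\,\big(1+2\bar f\sqrt\beta\big).
\]
Hence Algorithm~\ref{alg} uses $O\big(l^{11/2}(1+\bar f\sqrt\beta)\,n\log n\big)$ operations on average.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. It is a smoothed analysis in the sense of \citet{ST}. \citet{Nikolova} obtained polynomial smoothed bounds for parametric shortest paths with perturbed edge weights. Here the weights are dependent quadratic functions of the noise, and we use the penalty instead: it keeps the level of every fitted segment away from $\theta$.

\section{Exact detection with a nuisance process}\label{sec:two}

\subsection{Problem setup}

We use the two-level model of \citet{JM}, with additive effects and a known background $\theta_0$. A fit consists of disjoint signal segments of at most $l$ points, and disjoint nuisance segments of more than $l$ points. Each segment has a real amplitude. The fitted value at $t$ is $\theta_0$ plus the amplitudes of the segments that contain $t$. The cost is the residual sum of squares, plus $\beta$ for each signal segment and $\beta'$ for each nuisance segment.

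Those authors require each signal segment either to avoid a given nuisance segment, or to lie inside it and contain neither of its end points. We call such fits \emph{nested}.

\subsection{Nested segments}

The least cost $G(b)$ of a nested fit to $x_{1:b}$ satisfies $G(0)=0$ and
\begin{multline}\label{eq:two}
G(b)=\min\Big\{G(b-1)+(x_b-\theta_0)^2,\ \min_{\max(0,b-l)\le a<b}G(a)+C(x_{a+1:b})+\beta,\\
\min_{0\le a<b-l}G(a)+C'(x_{a+1:b})+\beta'\Big\},
\end{multline}
where $C'(x_{a+1:b})=\min_\theta\{(x_{a+1}-\theta)^2+F_{a+1,b-1}(\theta)+(x_b-\theta)^2\}$. This is the outer recursion of \citet{JM}. It becomes exact when $C'$ is obtained from Algorithm~\ref{alg}.

\begin{theorem}\label{thm:nested}
An optimal nested fit can be found in $n^{3+o(1)}$ operations if $l=o(\log^{1/3}n)$, and in $n^{\log l+O(1)}$ operations for any $l$. Under the assumptions of Theorem~\ref{thm:noise}, the expected number of operations is $O(n^2)$ times the bound given there. Conversely, if $\theta_0$ and $\beta'$ are part of the input and $l<n$, then Theorem~\ref{thm:long}(2) and the lower bound of Corollary~\ref{cor:eth} hold for nested fits.
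\end{theorem}

The proof is in Appendix~\ref{app:nested}.

\subsection{Crossing segments}

Nesting was introduced to make the model identifiable. It is also needed for computation.

\begin{prop}\label{prop:cross}
Without the nesting condition, minimising the two-level cost is NP-hard for every fixed $l\ge2$, even if $\theta_0=0$ and $\beta=\beta'$.
\end{prop}
\begin{proof}
We use zero-sum sets of jumps, a device known from the decomposition of vectors into intervals \citep{Baatar,Bansal}. Take an instance of Subset Sum, with positive integers $c_1,\dots,c_r$ and target $T>0$. Let $n=(l+1)r+2$ and $\beta=\beta'=n^{-2}$. Set $x_0=x_{n+1}=0$, and define the data by the jumps $x_{t+1}-x_t$ at the boundaries $t=0,\dots,n$. The jumps at $1,\,1+(l+1),\dots,1+r(l+1)$ are $c_1,\dots,c_r,-T$. The jump at $n$ makes the total zero, and all other jumps are $T+1$.

A nonempty proper set of boundaries with zero total jump exists if and only if the instance is solvable. Indeed, the set or its complement omits $n$, and must then consist of the jump $-T$ and some of the jumps $c_i$.

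Given such a set omitting $n$, join its consecutive members by nuisance segments, and consecutive members of its complement by signal segments. The former have at least $l+1$ points and the latter at most two. Partial sums of the jumps give amplitudes that fit the data exactly, at cost $(n-1)/n^2$.

Suppose instead that the instance is unsolvable. A fit with at least $n$ segments costs at least $1/n$. Otherwise, view the segments as edges on the $n+1$ boundaries. This graph is disconnected. Over one component the fitted jumps sum to zero, while the data jumps sum to a nonzero integer. So a combination of the residuals with coefficients in $\{0,\pm1\}$ has absolute value at least 1. By the Cauchy--Schwarz inequality, the cost is again at least $1/n$.
\end{proof}

\section{Discussion}

One algorithm is almost linear for short signals, optimal in the order of its exponent for long signals under ETH, and polynomial on average for noisy data. Under ETH, therefore, no polynomial-time rule for initialising or updating the background estimate can make a detector exact on all inputs. Theorem~\ref{thm:width} is not specific to changepoints. It applies to any shortest-path recursion with few states whose costs are quadratic in one shared parameter.

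The results have limits. The threshold is located only between the exponents $1/3$ and $200$ of $\log n$, and we have not optimised the latter. The lower bound concerns exact minimisation on data of $O(\log^2n)$ bits, and its nested version uses a large nuisance penalty. The upper bounds are asymptotic and contain high powers of $l$, and we have not tested the algorithm numerically. Reducing those powers on noisy data would be the main step towards practical use.

\appendix

\section{Proof of Theorems \ref{thm:short} and \ref{thm:width} (Short signals)}\label{app:short}

An \emph{envelope} is the minimum of finitely many quadratics on an interval. An envelope of $p$ quadratics has at most $2p-1$ pieces \citep{SA}. A sum of envelopes is an envelope, and its breakpoints are among those of the summands. An envelope is also the minimum of the quadratics that appear on it, so for envelopes $f_i$,
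\begin{equation}\label{eq:env}
\big|\min_if_i\big|\le2\sum_i|f_i|.
\end{equation}
The first lemma is the argument of \citet{Gusfield}, applied to quadratics.

\begin{lemma}\label{le:half}
Suppose that every entry of $s$ matrices of size $w\times w$ is $\infty$ or an envelope of at most two quadratics. Then every entry of their product has at most $3(4w)^{\lceil\log s\rceil}$ pieces.
\end{lemma}
\begin{proof}
An entry of the product is a minimum of at most $w$ sums, each of one entry from either half. By \eqref{eq:env}, each halving costs a factor of at most $4w$.
\end{proof}

Let $\per M=\min_\pi\sum_iM(i,\pi(i))$, the minimum being over permutations. Composing optimal permutations gives
\begin{equation}\label{eq:per}
\per(A\otimes B)\le\per A+\per B.
\end{equation}
Call the pair $A,B$ \emph{deficient} if the inequality is strict. The next lemma says that many deficient pairs force a loss of width. A related principle, that high powers of a singular tropical matrix factor through a smaller dimension, was used for an induction on dimension by \citet{IM}.

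\begin{lemma}\label{le:neck}
Suppose that a sequence of real $w\times w$ matrices contains $w^4(w!+1)$ disjoint deficient pairs of consecutive matrices. Then some vertex in an interior layer of its graph can be deleted without changing the product.
\end{lemma}
\begin{proof}
For each of the $w^2$ pairs of end vertices, choose the lexicographically first shortest path. Subpaths of these paths are again lexicographically first shortest paths, so two chosen paths that meet twice coincide in between. A vertex on no chosen path is interior and can be deleted. Suppose that there is no such vertex.

Call a factor \emph{branching} if two chosen paths use edges of it that share exactly one end. Each pair of paths makes at most two factors branching, so there are fewer than $w^4$ of these. The other factors form at most $w^4$ consecutive runs, and one run must contain $w!$ of the deficient pairs. In each factor of this run, the edges in use form a perfect matching. Hence the chosen paths cross the run along $w$ disjoint strands, each a shortest path. Label the vertices of the run by their strands.

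Across a deficient pair $A,B$, the strands have total cost at least $\per A+\per B$. There are therefore $w$ paths across the pair, of strictly smaller total cost, that permute the labels. Let $\pi_1,\dots,\pi_{w!}$ be these permutations, in order. Two of the $w!+1$ partial products coincide, so $\pi_b\circ\dots\circ\pi_a$ is the identity for some $a\le b$. Rerouting across the pairs $a,\dots,b$ gives $w$ paths with the same end points as the strands and a smaller total cost. This is a contradiction.
\end{proof}

We now prove Theorem~\ref{thm:width}. By adding min-plus identity matrices, assume that $n=2^h$. We may restrict $\theta$ to a bounded interval containing all breakpoints of the product, and we ignore finite sets of values of $\theta$ throughout. Let $\Gamma_w$ be the supremum of $|M_1\otimes\dots\otimes M_n|/\sum_t|M_t|$ at width $w$. Clearly $\Gamma_1\le1$, so it suffices to show
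\begin{equation}\label{eq:induct}
\Gamma_w\le2^{O(\sqrt{wh})}(\Gamma_{w-1}+1)\qquad\text{for }2\le w\le\sqrt h.
\end{equation}
In this range, $w\log^2w+\log^2h=O(\sqrt{wh})$.

We may assume that all entries are finite. Indeed, let $Z$ bound the sum of the absolute values of all finite entries, and replace $\infty$ by $3Z+1$. Finite entries of the product are unchanged and are at most $Z$, while the others exceed $2Z$. No entry can pass between these two ranges within a piece, so the number of pieces does not fall.

\subsection{Paths that do not return to a lane}

Cut each piece of $M_t$ into at most $2\,w!$ parts, on each of which one permutation attains $\per M_t$. There are at most $U=2\,w!\sum_t|M_t|$ parts in all. At any $\theta$, following these permutations partitions the vertices into $w$ paths, the \emph{lanes}.

A \emph{node} of height $k$ is a dyadic interval $I\subseteq\{1,\dots,n\}$ of length $2^k$, and $M_I$ is the product over $I$. An \emph{epoch} of $I$ is a cell of the common refinement of the parts of $M_t$, $t\in I$. Within an epoch, the lanes across $I$ are fixed and every edge weight is a single quadratic. The nodes of one height have at most $U$ epochs in total. Define $\tilde M_I$ in the same way as $M_I$, but using only paths that never return to a lane they have left.

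\begin{lemma}\label{le:lanes}
The sum of $|\tilde M_I|$ over all nodes is at most $2^{O(\sqrt{wh})}U$.
\end{lemma}
\begin{proof}
Within an epoch of $I$, let $\sigma$ be a sequence of $j+1$ distinct lanes. Let $f_{I,\sigma}$ be the least cost of a path across $I$ that visits exactly these lanes in this order, switching $j$ times. It is an envelope, or identically $\infty$. Such paths form a thin directed grid, a class also considered by \citet{GR}. Count the breakpoints of $f_{I,\sigma}$ inside the epoch, average over $\sigma$, and sum over all epochs of all nodes of height $k$. Call the result $P_{j,k}$. Note that $P_{0,k}=0$.

Let $\gamma=\lceil\sqrt{h/w}\rceil$ and $g=2^\gamma$. If $k<\gamma$, at most $g^j$ paths follow a given $\sigma$, so $P_{j,k}\le(2g)^jU$.

If $k\ge\gamma$, split $I$ into $g$ nodes of height $k-\gamma$. There are at most $g^j$ ways to distribute the $j$ switches among these nodes, and at most $g^{j-i}$ of them give exactly $i$ switches to a specified node. The function $f_{I,\sigma}$ is the minimum, over the distributions, of a sum of $g$ functions of the same kind. If $\sigma$ is uniformly random, so is the subsequence of lanes that a fixed distribution passes to each smaller node. Also, the epochs of $I$ are disjoint subintervals of the epochs of that node. So \eqref{eq:env} gives
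\[
P_{j,k}\le2g^jU+2\sum_{i=1}^jg^{j-i}P_{i,k-\gamma}.
\]
By induction on $k$, it follows that $P_{j,k}\le(2g)^j4^{\lfloor k/\gamma\rfloor}U$.

There are at most $w^{w+1}$ sequences $\sigma$, each with $j<w$, and each contributes to one entry of $\tilde M_I$. By \eqref{eq:env} again,
\[
\sum_I|\tilde M_I|\le2(h+1)\,w^{w+1}\big\{1+(2g)^w4^{h/\gamma}\big\}\,U=2^{O(\sqrt{wh})}U.\qedhere
\]
\end{proof}

Call $I$ \emph{straight} at $\theta$ if $\per M_I=\sum_{t\in I}\per M_t$. Nodes of height 0 are straight, and by \eqref{eq:per} so is every node inside a straight node. The right-hand side is the total cost of the lanes, so in a straight node every lane is a shortest path. Any excursion that returns to a lane can then be replaced by the lane itself. Thus
\begin{equation}\label{eq:straight}
M_I=\tilde M_I\quad\text{whenever $I$ is straight.}
\end{equation}

For a node with halves $I'$ and $I''$, consider the \emph{test}
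\[
\per(\tilde M_{I'}\otimes\tilde M_{I''})=\per\tilde M_{I'}+\per\tilde M_{I''}.
\]
By \eqref{eq:straight} and induction on height, $I$ is straight if and only if the test holds at every node of positive height contained in $I$. On a common piece of $\tilde M_{I'}$ and $\tilde M_{I''}$, both sides are envelopes of at most $w^{2w}$ quadratics, so the outcome changes at most $4w^{2w}$ times.

An \emph{event at $I$} is a breakpoint of $\tilde M_I$, or a change in the outcome of the test at $I$. By Lemma~\ref{le:lanes}, the total number of events is
\begin{equation}\label{eq:events}
E\le2^{O(\sqrt{wh})}\sum_t|M_t|.
\end{equation}

\subsection{Reducing the width}

Fix $\theta$. The maximal straight nodes partition $\{1,\dots,n\}$, and we call them \emph{tiles}. A node that contains $\nu$ non-straight nodes, counting itself, is a union of $\nu+1$ straight nodes. Let $q=hw^4(w!+1)$. Call a node \emph{critical} if it is minimal among the nodes that contain at least $q$ non-straight nodes. The critical nodes $J_1<\dots<J_r$ are disjoint, and each consists of at most $2q$ tiles.

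Every non-straight node contains a minimal non-straight node, and each minimal one lies in at most $h$ nodes. So a critical node $J$ contains at least $q/h$ minimal non-straight nodes. These are disjoint, and each consists of two tiles whose matrices form a deficient pair. Apply Lemma~\ref{le:neck} to the matrices of the tiles of $J$. It shows that some vertex, in a layer between two tiles, can be deleted without changing $M_J$. Delete the first such vertex in a fixed order, and call the remaining $w-1$ vertices of its layer the \emph{neck} of $J$.

For $0\le i\le r$, the $i$th \emph{stretch} runs from the start of $J_i$ to the end of $J_{i+1}$. It starts at 1 if $i=0$, and ends at $n$ if $i=r$. Let $N_i$ be the matrix of distances from the neck of $J_i$ to the neck of $J_{i+1}$, with the first or last layer of the graph in place of a missing neck. Then
\begin{equation}\label{eq:factor}
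M_1\otimes\dots\otimes M_n=N_0\otimes N_1\otimes\dots\otimes N_r,
\end{equation}
and $N_1,\dots,N_{r-1}$ have width $w-1$. The part of a stretch outside the critical nodes is a union of at most $2h$ nodes. None of these contains a critical node, so each has at most $q$ tiles. Since $h\ge4$, a stretch has at most $(2h+4)q\le3hq$ tiles.

Now let $\theta$ increase. The \emph{record} of a stretch lists its bounding critical nodes, its tiles, and the quadratics that currently give the matrices of those tiles. A record stays valid until an event occurs at a node inside the stretch. To see this, note that whether a node is straight or critical depends only on the tests inside it. Also, no tile and no other critical node can straddle an end of a critical node. Finally, by \eqref{eq:straight}, the quadratics of a tile change only at its events.

End the \emph{lifetime} of a record at the first such event, and start a new lifetime for every stretch that then has none. A node lies in at most two stretches, so an event ends at most two lifetimes. At most $n+1$ lifetimes survive to the end. Their total number is therefore $T\le2E+n+1$.

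During one lifetime, the entries of the tile matrices are fixed quadratics. By Lemma~\ref{le:half}, any product of consecutive tile matrices in the stretch, with or without deleted vertices, has at most $H_0=(3hq)^{O(\log w)}$ pieces. A critical node $J$ has at most $2qw$ candidates for deletion. Whether a candidate can be deleted changes only at a breakpoint of $M_J$ or of the product without that candidate. So each of the two necks changes at most $(2qw+1)H_0$ times. During the lifetime, the matrix $N_i$ of the stretch thus has at most
\[
H=\{2(2qw+1)H_0+1\}H_0=2^{O(\sqrt{wh})}
\]
pieces.

Define matrices $M'_1,\dots,M'_n$ of width $w-1$ as follows. At each $\theta$, let $M'_t=N_i$ if $t$ is the last index of $J_i$ and $1\le i<r$, and let $M'_t$ be the identity otherwise. A lifetime contributes at most $H$ pieces, followed by at most one piece equal to the identity. So $\sum_t|M'_t|\le n+(H+1)T$, and the product $M'$ of these matrices has at most $\Gamma_{w-1}\{n+(H+1)T\}$ pieces.

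Cut the range of $\theta$ at the breakpoints of $M'$, at the ends of all lifetimes, and at the breakpoints of the $N_i$ within them. By \eqref{eq:factor}, the full product is $N_0\otimes M'\otimes N_r$, or $N_0$ if $r=0$. On each cell, its entries are therefore envelopes of at most $w^2$ quadratics. Hence
\[
|M_1\otimes\dots\otimes M_n|\le2w^4(\Gamma_{w-1}+1)\{n+(H+1)T\}.
\]
With \eqref{eq:events} and $n\le\sum_t|M_t|$, this proves \eqref{eq:induct}, and so Theorem~\ref{thm:width}. \qed

\subsection{Application to the profile}

Let the state after time $t$ be the number of points that remain in the current segment, from 0 to $l-1$. Put
\[
M_t(0,0)=\min\{(x_t-\theta)^2,\beta\},\qquad M_t(0,i)=C(x_{t:t+i})+\beta,\qquad M_t(i,i-1)=0
\]
for $1\le i<l$. All other entries are $\infty$, as is $M_t(0,i)$ when $t+i>n$. Then $F$ is the $(0,0)$ entry of the product, and $\sum_t|M_t|\le3n$.

Lemma~\ref{le:half} gives $|F|\le3(4l)^{\lceil\log n\rceil}\le n^{\log l+O(1)}$. If $l>\sqrt{\log n}$, this is also at most $2^{O(\sqrt{l^3\log n})}$. If $l\le\sqrt{\log n}$, Theorem~\ref{thm:width} gives $|F|\le n\,2^{O(\sqrt{l^3\log n})}$. The same bounds apply to every subseries, so Proposition~\ref{prop:cost} completes the proof of Theorem~\ref{thm:short}. \qed

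\section{Proof of Theorem \ref{thm:long} (Long signals)}\label{app:long}

Given $m$, $K$ and signs $\kappa_1,\dots,\kappa_{K-1}\in\{\pm1\}$, a \emph{lattice path} is a vector $u\in\{0,\dots,m\}^K$ with $u_{s+1}-u_s\in\{0,\kappa_s\}$ for all $s$. We first encode cliques by weighted lattice paths, and then encode lattice paths by a series.

\subsection{From cliques to lattice paths}

The threefold recursion below follows \citet{Carstensen}, \citet{MS} and \citet{GR}. Our weights are chosen so that every intended path costs a perfect square. These paths then tie for the global minimum, and small fines can select among them.

\begin{lemma}\label{le:digits}
Given a graph on $\{1,\dots,N\}$ and $k\ge2$, let $D=4N^3$, $m=kD$ and $K=(3^k-1)D+1$. In time $K^{O(1)}$ one can compute signs $\kappa_s$, and rational weights $A_s(v),B_s(v)$ of $O(k\log K)$ bits, with the following property. The function
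\[
V(\lambda)=\lambda^2+\min_u\sum_{s=1}^K\{A_s(u_s)-2\lambda B_s(u_s)\},
\]
with the minimum over lattice paths, is nonnegative, and its zeros are in bijection with the ordered $k$-cliques. If there is no $k$-clique, then $V\ge3^{-k}/4$.
\end{lemma}
\begin{proof}
\emph{Walks and their costs.} A 0-walk is a single height $b\in\{0,\dots,m\}$. A $j$-walk $\omega$ is a concatenation of three $(j-1)$-walks $\omega_1,\omega_2,\omega_3$. The height rises by $d$ from the end of $\omega_1$ to the start of $\omega_2$, and falls by $d'$ from the end of $\omega_2$ to the start of $\omega_3$. Here $d,d'\in\{0,\dots,D\}$, and we call them digits of level $j$.

Let $\tau=48m^23^k$ and $\delta_j=\tau^{k-j}$. Set $T_0(b)=-b\lambda$ and $\Psi_0=\lambda^2$. With $p$ the last height of $\omega_1$, define
\begin{align*}
T_j(\omega)&=T_{j-1}(\omega_1)+\tfrac12\delta_j\{(p+d)^2-p^2\},\\
X_j(\omega)&=\tfrac12\delta_j^2(d^2+d'^2)+\delta_j\{2T_{j-1}(\omega_2)-T_{j-1}(\omega_1)-T_{j-1}(\omega_3)\},\\
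\Psi_j(\omega)&=\tfrac13\{\Psi_{j-1}(\omega_1)+\Psi_{j-1}(\omega_2)+\Psi_{j-1}(\omega_3)\}+X_j(\omega).
\end{align*}

\emph{Consistent walks.} Call a walk consistent if, for each $i$, all its digits of level $i$ have the same value $d_i$. Write $z_j=\sum_{i\le j}\delta_id_i$ and $\zeta_j=\frac12\sum_{i\le j}\delta_id_i^2$. We claim that a consistent $j$-walk starting at $b$ ends at $b$, and has
\begin{equation}\label{eq:consistent}
T_j=\zeta_j-b(\lambda-z_j),\qquad\Psi_j=(\lambda-z_j)^2.
\end{equation}
This holds for $j=0$. Suppose that $\omega_1,\omega_2,\omega_3$ are consistent with the same digits, and put $e=\lambda-z_{j-1}$. They start at $b$, $b+d$ and $b+d-d'$, so by induction
\begin{equation}\label{eq:square}
\Psi_j=e^2+\tfrac12\delta_j^2(d^2+d'^2)-\delta_j(d+d')e=\tfrac12\{(e-\delta_jd)^2+(e-\delta_jd')^2\}.
\end{equation}
Taking $d=d'$, and $p=b$ in the definition of $T_j$, proves the claim.

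\emph{Inconsistent walks.} Consider a $k$-walk, and let $i$ be the lowest level whose digits are not all equal. Put $e=\lambda-z_{i-1}$ and $e'=e-\delta_i\bar d$, where $\bar d\le m$ is the mean digit of level $i$. The cost $\Psi_k$ is the average of $\Psi_i$ over the $i$-subwalks, plus the sum over $j>i$ of the average of $X_j$ over the $j$-subwalks. There are at most $3^k$ digits of level $i$, so their variance is at least $3^{-k}/2$. By \eqref{eq:square}, the first average is at least $e'^2+\delta_i^23^{-k}/2$.

For $j>i$, \eqref{eq:consistent} shows that a $(j-1)$-subwalk starting at $b$ satisfies
\[
0\le T_{j-1}-(\zeta_{i-1}-be)\le\tfrac12m^2\sum_{r\ge i}\delta_r\le m^2\delta_i.
\]
Hence $X_j\ge-2\delta_j(m|e|+m^2\delta_i)$. Now $\sum_{j>i}\delta_j\le2\delta_i/\tau$ and $|e|\le|e'|+m\delta_i$. So for every $\lambda$,
\[
\Psi_k\ge e'^2-\frac{4m\delta_i}{\tau}|e'|+\delta_i^2\Big(\frac{3^{-k}}2-\frac{8m^2}\tau\Big)\ge\delta_i^2\Big(\frac{3^{-k}}2-\frac{12m^2}\tau\Big)\ge\frac{3^{-k}}4.
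\]

\emph{Fines.} Give vertex $v$ the code $3Nv^2+v\le D$. The sum of the codes of $v$ and $v'$ determines $v+v'$ and $v^2+v'^2$, and so the unordered pair. For $Y\subseteq\{1,\dots,k\}$, let position $Y$ be the one reached by entering $\omega_2$ at the levels in $Y$ and $\omega_1$ at the others. In a consistent walk starting at 0, its height is $\sum_{j\in Y}d_j$. Charge a fine of 1 for each of the following:
\begin{itemize}
\item the height at position $\emptyset$ is not 0;
\item the height at a position $\{i\}$ is not a code;
\item the height at a position $\{i,j\}$, $i\ne j$, is not the sum of the codes of two adjacent vertices.
\end{itemize}
Consistent walks without fines correspond exactly to ordered $k$-cliques. Each costs $(\lambda-z_k)^2$, and different ones have different $z_k$, since $\tau>D$. With the fines included, every other walk costs at least $3^{-k}/4$.

\emph{Unit steps.} By construction, the fined cost is a sum of three kinds of term: $\lambda^2$; terms that are affine in $\lambda$ and depend on a single height; and one term $\rho d^2$ for each step, where $d$ is its size and $\rho>0$ depends on its level. Replace each step by $D$ lattice steps with the same sign. Charge the $r$th of these $\rho(2r-1)\kappa_s(u_{s+1}-u_s)$, which is again a sum of terms depending on single heights. The least charge for a total displacement $d$ is $\rho d^2$. This defines $A_s$ and $B_s$, and makes $V(\lambda)$ the least fined cost of a walk. The bounds on time and bit length follow from the recursions.
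\end{proof}

\subsection{From lattice paths to a series}

\begin{lemma}\label{le:embed}
Let $Q=100m$, $\beta=Q$, $\epsilon=1/Q$ and $L=Q^5$. Take any signs $\kappa_s$, and any weights with $|\alpha_s(v)|,|y_s(v)|\le1/(8KL)$. There are a constant $c_0$ and a series of length $n_0=(K+1)L+K(2m+1)$, with values in $[-1,4]$, whose profile is
\begin{equation}\label{eq:embed}
c_0+K\theta^2+\min_u\sum_{s=1}^K\{\alpha_s(u_s)-2\theta y_s(u_s)\}
\end{equation}
for all $|\theta|\le\epsilon$ and $l\ge2L$. The minimum is over lattice paths. For rational weights, the series and $c_0$ can be computed to accuracy $2^{-b}$ in time polynomial in $n_0$, $b$ and the length of the weights.
\end{lemma}
\begin{proof}
\emph{The series.} It consists of constant blocks $0,\dots,K$ of length $L$, whose values $a_s$ alternate between 1 and 2. Between blocks $s-1$ and $s$ lies window $s$, of $2m+1$ points, with ideal values $0,3,0,\dots,3,0$. Call the zeros \emph{sites}, and number them $0,\dots,m$ starting from the \emph{low side}, which is the side of the block with value 1.

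Give site $v$ the value $y_s(v)$. Perturb the threes so that the total deviation from the ideal values, strictly on the low side of site $v$, is $g_s(v)$. Here $g_s(0)=0$, and the other $g_s(v)\in[-Q^{-2},Q^{-2}]$ will be chosen below. Every point is within $3Q^{-2}\le\epsilon$ of its ideal value.

For any $u\in\{0,\dots,m\}^K$, the \emph{regular} segmentation $u$ places site $u_s$ of each window $s$ in the background. The $K+1$ remaining intervals are its segments, and each has at most $L+4m\le2L$ points.

\emph{Some optimal segmentation is regular.} It suffices to prove this without a length constraint. Fix $|\theta|\le\epsilon$, take an optimal segmentation, and hold its fitted levels fixed. In each block, choose the level nearest to $a_s$ among those fitted to its points, and extend that segment, or the background, over the whole block. Other segments are only shortened or deleted, so the fit stays optimal.

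The level $\mu$ now fitted to block $s$ satisfies $L(\mu-a_s)^2\le2\beta$, because making the block a segment of its own adds at most two segments. Hence $|\mu-a_s|\le\epsilon$, and the blocks lie in distinct segments. No further segment lies in a window, since giving the whole window to an adjacent block costs at most $27m<\beta$.

Each window is thus divided into three consecutive, possibly empty parts, with levels within $\epsilon$ of 1, 0 and 2. Consider the cost of such a division with ideal values and levels. If the middle part is a single site, it is $5m$. If the middle part is empty, it is $5m+1$ or $5m+4$. If the middle part contains $j\ge1$ threes, it is at least $5(m-j)+9j$. The true cost of the window differs from the ideal one by at most $14\epsilon(2m+1)<1/2$. So the middle part is a single site.

\emph{The cost of a regular segmentation.} Let the segment containing block $s$ have length $\ell_s$ and sum $a_s\ell_s+R_s$. Its cost is $\sum x_t^2-a_s^2\ell_s-2a_sR_s+W_s$, where $W_s=-R_s^2/\ell_s$. Let $v=u_s$. On its low side, window $s$ supplies $2v$ points and adds $v+g_s(v)$ to the residual sum $R$. On its high side, it supplies $2(m-v)$ points and adds
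\[
v-m+g_s(m)+y_s(m)-g_s(v)-y_s(v).
\]
The multiples of $v$ in the terms $-a^2\ell-2aR$ cancel between the two sides. Up to a constant independent of $u$ and $\theta$, the total cost is therefore
\begin{equation}\label{eq:regular}
K\theta^2+\sum_{s=1}^K\{2g_s(u_s)+4y_s(u_s)-2\theta y_s(u_s)\}+W_0(u_1)+\sum_{s=1}^{K-1}W_s(u_s,u_{s+1})+W_K(u_K).
\end{equation}
We have $|R_s|\le3m$, so $|W_s|\le9m^2/L$.

\emph{The interactions enforce lattice steps.} Let $1\le s<K$. The sum $R_s(v,v')$ is within $8Q^{-2}$ of $R^0=v+v'-2m(a_s-1)$. It follows that
\[
|W_s+(R^0)^2/L|\le40mQ^{-2}/L+16m^3/L^2\le1/(4L).
\]
The mixed second difference of $-(R^0)^2/L$ is $-2/L$. Hence
\begin{equation}\label{eq:monge}
W_s(v+1,v'+1)-W_s(v+1,v')-W_s(v,v'+1)+W_s(v,v')\le-1/L.
\end{equation}
So $W_s$ is a strict Monge matrix, and we use the standard potentials for such matrices.

The $2m+1$ pairs with $v'-v\in\{0,\kappa_s\}$ form a path through all the rows and columns. There is therefore a unique decomposition
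\[
W_s(v,v')=\varphi_s(v)+\psi_s(v')+E_s(v,v')
\]
with $\psi_s(0)=0$ and $E_s=0$ on these pairs. Each value of $\varphi_s$ or $\psi_s$ is a fixed alternating sum of at most $3m$ entries of $W_s$.

On all other pairs, $E_s\ge1/L$. To check this, take $\kappa_s=1$, the other case being its transpose. The matrix $E_s$ also satisfies \eqref{eq:monge}. For $v'\ge v+2$, comparing rows $v$ and $v'-1$ gives $E_s(v,v')\ge E_s(v,v'-1)+1/L$. For $v'<v$, comparing rows $v'$ and $v$ gives $E_s(v,v')\ge E_s(v,v'+1)+1/L$.

\emph{Choosing $g$.} Put $\psi_0=W_0$, $\varphi_K=W_K$ and $\Xi_s=\alpha_s-4y_s-\psi_{s-1}-\varphi_s$. These functions depend on $g$. We solve
\begin{equation}\label{eq:fix}
g_s(v)=\tfrac12\{\Xi_s(v)-\Xi_s(0)\}\qquad\text{for all }s,v.
\end{equation}
Since $|\Xi_s|\le(1+54m^3)/L\le Q^{-2}$, the right-hand side maps the allowed set of $g$ into itself. Changing $g$ by $\eta$ in the maximum norm changes each $R_s$ by at most $4\eta$, each $W_s$ by at most $24m\eta/L$, and each $\Xi_s$ by at most $144m^2\eta/L\le\eta/2$. The map is a contraction, so \eqref{eq:fix} has a solution, and $O(b)$ rounded iterations find it to accuracy $2^{-b}$.

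With this $g$, \eqref{eq:regular} is a constant plus $K\theta^2+\sum_s\{\alpha_s(u_s)-2\theta y_s(u_s)\}+\sum_sE_s$. The first sum has absolute value at most $1/(4L)$. The second is zero on lattice paths and at least $1/L$ otherwise. So the minimum is attained on a lattice path, which proves \eqref{eq:embed}. Finally, $c_0$ is the cost of $u=(0,\dots,0)$ at $\theta=0$, minus $\sum_s\alpha_s(0)$.
\end{proof}

\subsection{Completing the construction}\label{app:pad}

Let $k=\lfloor(\log n)/200\rfloor$, $p=\lfloor(\log l)/200\rfloor$ and $N=k8^p$. For large $n$, we have $kp\ge c\log n\log l$ with an absolute $c>0$. Apply Lemma~\ref{le:digits} to a graph on $N$ vertices, and take the parameters of Lemma~\ref{le:embed}.

Since $\log n\le l^{1/200}$, we have $N\le l^{0.02}$ and $Q\le400\,l^{0.08}$. Also $K\le n^{0.01}Q$ and $n_0\le3KQ^5$, so $n_0Q^3=O(n^{0.73})$. For large $n$, therefore,
\[
2L\le l\qquad\text{and}\qquad J:=\lfloor(n-n_0)/2\rfloor>(n_0+1)Q^3.
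\]
Set $\alpha_s=(K+J)\rho^2A_s$ and $y_s=(K+J)\rho B_s$, where $\rho=2^{-O(\log^2n)}$ is a power of two small enough for Lemma~\ref{le:embed}. Call the resulting series the \emph{core}. The full series is
\[
0,\ z,\ \text{core},\ z,\ 0,\ z,\ 0,\ \dots,\ z,\ 0.
\]
It has $J$ isolated zeros and $S=n-n_0-J$ \emph{spikes} $z$, whose values are distinct positive multiples of $10n\beta$, at most $10n^2\beta$. If $n-n_0$ is odd, two spikes precede the core.

Giving one level to a spike and any other point costs more than $2n\beta$, whereas making every point a segment costs $n\beta$. So the spikes split the problem, and
\[
F(\theta)=F_{\rm core}(\theta)+J\min(\theta^2,\beta)+\sum_z\min\{(z-\theta)^2,\beta\}.
\]
We have $F(0)\le(n_0+S)\beta$. For $|\theta|\ge\epsilon$, we have $F(\theta)\ge J\epsilon^2+(S-1)\beta>F(0)$. For $|\theta|\le\epsilon$, Lemma~\ref{le:embed} gives
\begin{equation}\label{eq:final}
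F(\theta)=c_0+S\beta+(K+J)\rho^2\,V(\theta/\rho).
\end{equation}
Every minimiser of $V$ has the form $\lambda=\sum_sB_s(u_s)$, so $|\rho\lambda|\le\max|y_s|<\epsilon$. The global minimisers of $F$ are thus exactly $\rho$ times those of $V$.

For part 1, take the complete graph. It has at least $(N-k+1)^k\ge8^{kp}\ge n^{c\log l}$ ordered $k$-cliques.

For part 2, split the formula into $k$ groups of at most $p$ clauses. Create a vertex for each group and each satisfying assignment of its variables. Join two vertices from different groups if they agree on their common variables, and add isolated vertices to reach $N$. The graph has a $k$-clique if and only if the formula is satisfiable. By \eqref{eq:final}, $\min F$ equals $c_0+S\beta$ in that case, and otherwise exceeds it by at least $\rho^23^{-k}/4=2^{-O(\log^2n)}$.

For a fixed segmentation, the cost minimised over $\theta$ is the penalty plus the squared norm of an orthogonal projection of the data. The data are bounded by $n^{O(1)}$, so approximating them by multiples of $2^{-b}$ changes $\min F$ by at most $n^{O(1)}2^{-b}$. With a suitable $b=O(\log^2n)$ the two cases remain separated, and we take $F^*$ to be a multiple of $2^{-b}$ between them. Multiplying the data by $2^b$, and $\beta$ and $F^*$ by $4^b$, gives integers. \qed

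\section{Proof of Theorem \ref{thm:noise} (Noisy data)}\label{app:noise}

Let $f_t$ be the density of $x_t$. Two segmentations with the same background have costs that differ by a constant in $\theta$. So at every breakpoint, two segmentations with different backgrounds are both optimal. Order all such pairs $\pi=(\mathcal S,\mathcal S')$. Let $Z_\pi$ be the set of $(x,\theta)$ at which $\pi$ is the first pair with both members optimal. These sets are disjoint and semialgebraic. With $N_\pi(x)=\#\{\theta:(x,\theta)\in Z_\pi\}$, we have $|F|\le1+\sum_\pi N_\pi$.

In a segmentation that is optimal at $\theta$,
\begin{equation}\label{eq:margin}
|x_t-\theta|\le\sqrt\beta\quad(t\in\mathcal B),\qquad|\bar x_I-\theta|\ge\sqrt{\beta/l}\quad(I\in\mathcal S),
\end{equation}
where $\bar x_I$ is the segment mean. Otherwise it would pay to make $t$ a segment, or to move $I$ to the background.

Fix $\pi$. Let $\Delta=F(\mathcal S;\theta)-F(\mathcal S';\theta)$, and let $\mathcal D_\pi$ be the symmetric difference of the two backgrounds, with $r$ elements. A point $t\in\mathcal D_\pi$ lies in a segment $I$ in one member of the pair, and in the background in the other. On $Z_\pi$, \eqref{eq:margin} gives
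\[
|\partial\Delta/\partial x_t|=2|\bar x_I-\theta|\ge2\sqrt{\beta/l},\qquad|\partial\Delta/\partial\theta|\le2r\sqrt\beta.
\]
Condition on the other coordinates $x_{-t}$. In $x_t$, the function $\Delta$ is a quadratic with a constant nonzero leading coefficient. So the section of $Z_\pi$ lies on the graphs of its two simple roots $x_t=\xi_\pm(\theta)$. These are smooth, and $|\xi'_\pm|\le r\sqrt l$ on the section. Let $Z_{\pi,t}(\theta)$ be the set of values of $x_t$ for which $(x,\theta)\in Z_\pi$. The change-of-variables formula, counted with multiplicity, gives
\[
\mathbb E(N_\pi\mid x_{-t})\le r\sqrt l\int\sum_{\xi\in Z_{\pi,t}(\theta)}f_t(\xi)\,d\theta.
\]
Take expectations and average over the $r$ choices of $t$, which cancels the factor $r$. Summing over $\pi$,
\[
\mathbb E\sum_\pi N_\pi\le\sqrt l\,\sum_{t=1}^n\mathbb E\int\sum_{\pi:\,t\in\mathcal D_\pi}\ \sum_{\xi\in Z_{\pi,t}(\theta)}f_t(\xi)\,d\theta.
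\]

Now fix $t$, $x_{-t}$ and $\theta$. Every $\xi$ in the double sum is a value of $x_t$ at which the best cost with $t$ in a segment equals the best cost with $t$ in the background. The former is a minimum of quadratics in $x_t$ with leading coefficients below 1. The latter is $(x_t-\theta)^2$ plus a constant. Their difference is strictly concave, so it has at most two zeros. Each zero occurs at most once in the sum, as the $Z_\pi$ are disjoint, and it satisfies $|\xi-\theta|\le\sqrt\beta$. By unimodality, the integral is at most
\[
2\int\sup_{|\xi-\theta|\le\sqrt\beta}f_t(\xi)\,d\theta\le2\big(1+2\bar f\sqrt\beta\big).
\]
This proves the bound on $\mathbb E|F|$. It applies to every subseries, so Proposition~\ref{prop:cost} gives the running time. \qed

\section{Proof of Theorem \ref{thm:nested} (Nested segments)}\label{app:nested}

Recursion \eqref{eq:two} needs the profiles of $O(n^2)$ subseries, so the upper bounds follow from Theorems~\ref{thm:short} and~\ref{thm:noise}.

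For the lower bound, take the series of Appendix~\ref{app:pad}, after rounding and before rescaling. Set $\theta_0=-10n\beta$ and $\beta'=(n_0+1)\beta$. We show that the least nested cost is $G^*=\beta'+\min F$. Note that $G^*\le\beta'+(n_0+S)\beta\le2n\beta$.

A minimiser of $F$ has $|\theta|<\epsilon$, so its background contains the first and last points. A single nuisance segment covering the series therefore attains $G^*$.

Conversely, take a nested fit of cost at most $G^*$. Every point lies in some segment, because $\theta_0$ is too far from the data. Every spike is a signal segment of length one. Otherwise it would share its level with another point of its signal segment, or with an end point of its nuisance segment. There are now three cases.
\begin{itemize}
\item With no nuisance segment, every isolated zero is also a signal segment, so the cost is at least $(S+J)\beta>G^*$.
\item With two or more nuisance segments, the cost is at least $2\beta'+S\beta>G^*$.
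\item With exactly one, of level $\theta$, all points outside the signal segments have level $\theta$. The cost is then at least $\beta'+F(\theta)\ge G^*$.
\end{itemize}
So the least nested cost is at most $\beta'+F^*$ exactly when the formula is satisfiable. Rescaling, and the proof of Corollary~\ref{cor:eth}, apply unchanged. \qed

\end{document}
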